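# Sharp Limits of Selective Data Removal under Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional unlearning suppresses an unwanted domain by deleting only some of its samples. In a Gaussian model with preservation tolerance $\varepsilon$, Allouah, Guerraoui and Koyejo showed that selective removal can spare a fraction $\varepsilon^{1/4}$ of the forget set, against $\varepsilon^{1/2}$ for random removal. We determine how far this can be improved when the guarantee must also hold at later refits. If the retain mean travels a distance $\ell$ within a bounded region of $\mathbb R^d$, the best fraction that an online rule can guarantee is
$$\exp\Big(-\tfrac{1+o(1)}{2}\min\big\{(3\ell/c_d)^{2/3},\ \log(1/\varepsilon)\big\}\Big),$$
where $c_d$ is the mean absolute coordinate of a random unit vector. Bounded drift therefore allows a constant fraction. After a drift of order $\log^{3/2}(1/\varepsilon)$, no rule beats random removal by more than a constant factor. Deleting the farthest samples first loses its advantage after a constant number of refits, and our optimal rule deletes in the opposite order. We also find the dependence on the dimension up to constants, and the sharp rate under random drift.

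## 1 Introduction

A domain is deleted once, but the remaining dataset is used many times. Its retained part keeps changing as data is added or replaced, and the model is refitted. Full deletion is unaffected by this. Partial deletion, proposed by Allouah et al. (2026), leaves forget samples that were chosen to be harmless for one particular retain set. When that set changes, more deletions may be needed.

For a single fit, their exponent $1/4$ is no barrier: a constant fraction of a Gaussian forget set can be balanced around the retain mean. But this balance must be restored whenever the retain mean moves. We therefore ask: *how many deletions can any selection rule save if the guarantee has to last?* The answer comes from an analogue of Tsiolkovsky's rocket equation. The kept set can move its mean only by ejecting samples. Ejecting a small share $\delta$ of them, at distance $v$, moves the mean by about $v\delta$. A Gaussian subset of mass $e^{-s}$ can lie at distance about $\sqrt{2s}$. Shrinking to mass $e^{-L}$ should thus pay for a distance $\int_0^L\sqrt{2s}\,ds=(2L)^{3/2}/3$. We prove this, and we compute the extra cost of not knowing the direction of the drift.

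**Contributions.**

- *Lower bound:* We bound the savings of every selection rule, for all sample sizes and dimensions (Theorem 1).
- *Algorithm & sharp frontier:* An online rule matches this bound, including the leading constant in the exponent (Theorems 2 and 5).
- *Separation:* On a path of constant length, distance-based and density-ratio selection save $O(\sqrt\varepsilon)$, while the optimum is $\Theta(1)$ (Proposition 4).
- *Extensions:* We treat growing dimension, random drift, exponential families, and rules that may restore deleted samples (Section 4).

### 1.1 Related Work

**Distributional unlearning.** Allouah et al. (2026) introduced the framework and the two rates above. Pandey and Kulkarni (2026) recast it through hypothesis testing and analyze the same two algorithms in higher dimension. Mohanty et al. (2026) prove that density-ratio thresholding is optimal at a fixed budget, when the objective is evaluated on the edited mixture itself. These works consider a single edit. To our knowledge, the cost of maintaining the guarantee has not been studied.

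**Sequential unlearning and drift.** Sample-level methods handle streams of requests (Ginart et al., 2019; Neel et al., 2021) and of tasks (Hu et al., 2026). There the records to delete are given, whereas we choose them and minimize their number. Measuring drift by path length follows Zinkevich (2003).

**Thinning and convex geometry.** The largest mass that can be balanced at one point is the zonoid depth of that point (Koshevoy and Mosler, 1997). Smirnov and Vershynin (2025) discard points to align two samples, and Clément and Steinerberger (2025) add points to follow a moving target. Our algorithm borrows exponential weights for load balancing (Aspnes et al., 1997; Freund and Schapire, 1997). Its analysis uses a mean-width inequality of Linhart (1977).

## 2 Unlearning under Drift: Definition and Implications

**Problem Statement.** The forget set $S_1$ consists of $n$ independent samples from $p_1=\mathcal N(\mu_1,I_d)$. At times $t=0,\dots,N$, the retain set has $n_2=\lambda n$ samples with mean $m_t$. Fitting it alone gives $p_2^t=\mathcal N(m_t,I_d)$. We take $m_0=0$ and write $\Delta=|\mu_1|$.

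A *path* is a sequence $(m_t)$ with $|m_t|\le R$, fixed before $S_1$ is drawn. Its *length* is $\sum_t|m_t-m_{t-1}|$. At time $t$, the learner fits $p^t=\mathcal N(\hat\mu_t,I_d)$ by maximum likelihood to the retain set together with the kept forget samples $K_t$. The case $N=0$, $d=1$ is the model analyzed by Allouah et al. (2026).

**Definition 1 (Sustained Unlearning).** A *rule* chooses sets $S_1\supseteq K_0\supseteq\dots\supseteq K_N$, possibly at random, such that $\mathrm{KL}(p_2^t\|p^t)\le\varepsilon$ for all $t$. Equivalently,
$$\Big|\sum_{x\in K_t}(x-m_t)\Big|\le\sqrt{2\varepsilon}\,(n_2+|K_t|).\tag{1}$$
Its *savings* are $r=\mathbb E|K_N|/n$. It is *online* if $K_t$ does not depend on the path after time $t$. We write $r^*(\ell,\varepsilon)$ for the supremum, over online rules, of the worst-case savings on paths of length at most $\ell$.

Preservation also gives removal, since (1) implies
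$$\mathrm{KL}(p_1\|p^t)\ge\Big(\sqrt{\mathrm{KL}(p_1\|p_2^t)}-\sqrt\varepsilon\Big)_+^2.$$
The empty set satisfies (1), so a procedure that may fail becomes a rule by deleting everything upon failure. We use this convention throughout. Preservation could also be measured against a population mean within $\sqrt{\varepsilon/2}$ of $m_t$. That changes $\varepsilon$ only by a constant factor.

Unless stated otherwise, $d$, $\Delta$, $R>0$ and $\lambda>0$ are fixed, constants may depend on them, and $n\ge d/\varepsilon$. All proofs are in Appendix A.

**Limits on Savings.** Let $\theta$ be uniform on the unit sphere, and set
$$c_d=\mathbb E|\langle\theta,e_1\rangle|,\qquad \eta=(1+\lambda)\sqrt{2\varepsilon},\qquad A=\Delta+\sqrt d+2R/c_d,$$
$$H(L)=\tfrac13(2L+1)^{3/2}+A(L+1)+\tfrac23 .$$
Thus $c_1=1$, $c_2=2/\pi$, $c_3=1/2$, and $\sqrt{2/\pi}\le c_d\sqrt d\le1$.

**Theorem 1 (Lower Bound).** *The following hold for all $n$, $d$ and $\varepsilon$.*

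*(a) On any path with $N$ steps and length $\ell$, any rule with savings $r>0$, online or not, satisfies*
$$\ell-2N\eta/r\le H(\log(1/r)).$$

*(b) For every online rule and every even $N$, there is a path with $N$ steps of length $R$ on which either $r=0$ or*
$$NR-2N\eta/r\le c_d\,H(\log(1/r)).$$

The factor $c_d$ is the cost of uncertainty. An online rule must keep samples in every direction, and the path then oscillates in the direction that they serve worst.

**Savings–Drift Trade-off.** Part (b) is asymptotically exact.

**Theorem 2 (Frontier).** *As $\ell\to\infty$ and $\varepsilon\to0$, at any relative speed,*
$$\log\frac1{r^*(\ell,\varepsilon)}=\frac{1+o(1)}2\,\min\Big\{\Big(\frac{3\ell}{c_d}\Big)^{2/3},\ \log\frac1\varepsilon\Big\}.$$

Every exponent of $\varepsilon$ between $0$ and $1/2$ is therefore optimal at some amount of drift. Savings of $\varepsilon^{1/4}$ can be sustained up to length $(1+o(1))\frac{c_d}{3}(\frac12\log\frac1\varepsilon)^{3/2}$ and no further. For $\ell\ge C\log^{3/2}(1/\varepsilon)$, Theorem 1(b) and Proposition 3 below give $r^*=\Theta(\sqrt\varepsilon)$.

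## 3 Algorithms and Sample Complexity

Table 1 compares the two existing methods with the optimum.

| Method | No drift | Large constant $\ell$ | $\ell=\frac{c_d}3(2a\log\frac1\varepsilon)^{3/2}$ |
|---|---|---|---|
| Random (Prop. 3) | $\Omega(\varepsilon^{1/2})$ | $\Omega(\varepsilon^{1/2})$ | $\Omega(\varepsilon^{1/2})$ |
| Selective (Prop. 4) | $\Omega(\varepsilon^{1/4})$ † | $O(\varepsilon^{1/2})$ | $O(\varepsilon^{1/2})$ |
| Optimal (Thms. 2, 5) | $\Theta(1)$ | $\Theta(1)$ | $\varepsilon^{\min\{a,1/2\}+o(1)}$ |

*Table 1: Worst-case savings as $\varepsilon\to0$, with $a>0$ fixed. The entry † is due to Allouah et al. (2026), for $d=1$.*

### 3.1 Random Removal

A small random subset never needs repair.

**Proposition 3 (Random Removal).** *Keep $k=\lfloor\min\{n,\ n_2\sqrt{\varepsilon/2}/(\Delta+R)\}\rfloor$ uniformly chosen samples. With probability at least $1-\sqrt{2\varepsilon}/(\lambda(\Delta+R))$, this set satisfies (1) along every path.*

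### 3.2 Selective Removal

Say that a rule *peels* if each $K_t$ is the intersection of $S_1$ with a convex set. Repeating the algorithm of Allouah et al. (2026), with any deletion budgets, intersects $S_1$ with balls. Repeatedly thresholding the Gaussian density ratio intersects it with half-spaces. Both rules peel.

**Proposition 4 (Selective Removal).** *There is a path, depending only on $d,\Delta,R$, on which every peeling rule has $|K_N|/n\le2\sqrt d\,\eta/R=O(\sqrt\varepsilon)$ with probability $1-O(1/n)$.*

A peeling rule uses its distant samples while the kept set is still large, which is when they move its mean the least.

### 3.3 Staged Removal

We instead save the distant samples for last. Fix a small $\xi>0$ and nearly uniform directions $\theta_1,\dots,\theta_J$. For the current kept set $K$ and target $m$, call $Y=\sum_{x\in K}(x-m)$ the *residual*. Appendix A.3 specifies all parameters.

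**Algorithm (Staged Removal).**

1. For each stage $s$, reserve $J$ equal bins of samples near the points $v_s\theta_j$, where $v_s\approx\sqrt{2\xi s}$. Stages $s$ and later hold about $ne^{-\xi s}$ samples in total.
2. Assign stage $s$ a stretch of path of length about $c_d\xi v_s$. When the stage begins, delete all samples not reserved for it or for a later stage.
3. Divide the stage into batches. Before each batch, price the bins by exponential weights on their past use.
4. While $|Y|>Jv_s$, write $Y$ as the cheapest nonnegative combination of the $\theta_j$. Delete one sample from the bin with the largest coefficient.

**Theorem 5 (Staged Removal).** *For each $\gamma\in(0,1)$ there is an $L_0$ with the following property. Let $L_0\le L\le\frac12\log(1/\varepsilon)$. With probability tending to $1$ as $\varepsilon\to0$, uniformly in $L$, Staged Removal keeps at least $ne^{-L}$ samples on every path of length at most $(1-\gamma)c_d(2L)^{3/2}/3$.*

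For fixed $\ell$, we may take $L$ constant. The savings then stay bounded away from zero as $\varepsilon\to0$.

## 4 Extensions

### 4.1 High Dimension

When the dimension exceeds the drift, the savings decay exponentially in $\ell$ until they reach those of random removal.

**Theorem 6 (All Dimensions).** *Let $\ell\ge\ell_0$, $\varepsilon\le\varepsilon_0$ and $n\ge d/\varepsilon$. Then*
$$\log\frac1{r^*(\ell,\varepsilon)}=\Theta\Big(\min\Big\{\ell,\ d^{1/3}\ell^{2/3},\ \log\frac1\varepsilon\Big\}\Big).$$
*The thresholds $\ell_0,\varepsilon_0$ and the implied constants depend only on $\Delta,R,\lambda$.*

### 4.2 Random Drift

The loss of savings does not require an adversary. Fix $\tau>0$. Let the steps $m_t-m_{t-1}$ be i.i.d. $\mathcal N(0,\frac{2\tau}{dN}I_d)$, independent of $S_1$, with no radius imposed. Then $\mathbb E\,\mathrm{KL}(p_2^0\|p_2^N)=\tau$, and the expected length is $\bar\ell=\frac2{c_d}\sqrt{\tau N/(\pi d)}$.

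**Theorem 7 (Random Drift).** *Let $L^*=\frac12\min\{(3\bar\ell)^{2/3},\log(1/\varepsilon)\}$ and $\gamma\in(0,1)$. For $N$ large enough and $\varepsilon$ small enough:*

*(a) every rule, online or not, has $|K_N|\le ne^{-(1-\gamma)L^*}$ with probability at least $1-\gamma$;*

*(b) some online rule has $|K_N|\ge ne^{-(1+\gamma)L^*}$ with probability at least $1-\gamma$.*

Here knowledge of the future does not change the leading term. For $d=1$, the optimal exponent reaches $1/2$ after about $\frac{\pi}{36\tau}\log^3(1/\varepsilon)$ refits, for any fixed $\tau>0$.

### 4.3 Other Families and Reversible Deletion

The limitation persists without Gaussian data, and without permanent deletion.

**Proposition 8 (Exponential Families).** *Let the learner fit a regular minimal exponential family containing $p_1$. Suppose the retain average of the sufficient statistic alternates between two distinct interior mean parameters. Then every rule has $r\le C\max\{\sqrt\varepsilon,e^{-c\sqrt N}\}$, with $c,C>0$ independent of $n,N,\varepsilon$.*

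**Proposition 9 (Restoring Samples).** *In the Gaussian model, allow arbitrary sets $K_t\subseteq S_1$ satisfying (1). Restoring a sample is free and every deletion is charged, so that $r=1-\frac1n\mathbb E\sum_{t\ge0}|K_{t-1}\setminus K_t|$, where $K_{-1}=S_1$. On any path of length $\ell$ whose steps have length $R$, we have $r\le\max\{8\eta/R,\ e^{1-c\ell^{2/3}}\}$ for a constant $c>0$.*

## 5 Conclusion and Future Work

The advantage of selective removal is governed by how far the retain distribution travels. The guarantee $\varepsilon^{1/4}$ improves to a constant under bounded drift, and falls to $\varepsilon^{1/2}$ after polylogarithmic drift. Our results are theoretical and leave two questions open.

**Finer asymptotics.** Theorem 2 determines $\log(1/r^*)$ to first order in fixed dimension. We do not know the second-order term, nor the best constants in Theorem 6.

**Richer learners.** Our algorithms are analyzed for a learner that fits a mean. Proposition 8 gives a lower bound on deletions for every regular exponential family, but we do not claim that it is tight.

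## A Proofs

### A.1 Lower Bound

**Lemma 10.** *Let $V\ge0$ be differentiable on $[0,\infty)$ with $V'\le V$. Suppose that $1\ge r_0\ge\dots\ge r_N=e^{-L}$ and $0\le F_t\le r_tV(\log(1/r_t))$. Then*
$$\sum_{t=1}^N\frac{F_{t-1}-F_t}{r_{t-1}}\le V(0)+\int_0^LV(s)\,ds.$$

*Proof.* The function $\phi(u)=uV(\log(1/u))$ is nondecreasing on $(0,1]$. Put $r_{-1}=1$. After summing by parts and dropping $-F_N/r_{N-1}$, the left side is at most
$$F_0+\sum_{t=0}^{N-1}F_t\Big(\frac1{r_t}-\frac1{r_{t-1}}\Big)\le\phi(1)+\sum_{t=0}^{N-1}\int_{r_t}^{r_{t-1}}\frac{\phi(u)}{u^2}\,du.$$
Substitute $u=e^{-s}$. ∎

**Proof of Theorem 1.** For $X\sim p_1$ and $a>0$, Gaussian concentration gives $\mathbb Ee^{a|X|}\le e^{a(\Delta+\sqrt d)+a^2/2}$. Let $\nu\le p_1$ be a measure of mass $e^{-s}$. Apply Jensen's inequality to the probability measure $e^s\nu$ and optimize over $a$ to get
$$\int|x|\,d\nu\le e^{-s}\big(\Delta+\sqrt d+\sqrt{2s}\big).\tag{2}$$
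Set $V(s)=A+\sqrt{2s+1}$. Then $V'\le V$ and $V(0)+\int_0^LV=H(L)$.

Define the measures $\nu_t(E)=\mathbb E|K_t\cap E|/n$, with masses $r_t$. They satisfy $p_1\ge\nu_0\ge\dots\ge\nu_N$. Let $\bar Y_t=\int(x-m_t)\,d\nu_t$. Taking expectations in (1) gives $|\bar Y_t|\le\eta$.

*Part (a).* We have the identity
$$r_{t-1}(m_t-m_{t-1})=\bar Y_{t-1}-\bar Y_t-\int(x-m_t)\,d(\nu_{t-1}-\nu_t).\tag{3}$$
With $F_t=\int(|x|+R)\,d\nu_t$, it gives $r_{t-1}|m_t-m_{t-1}|\le2\eta+F_{t-1}-F_t$. Divide by $r_{t-1}\ge r$ and sum over $t$. Lemma 10 applies by (2), and proves (a).

*Part (b).* Define
$$\Psi(\nu)=\min_{|u|=1}\int|\langle x,u\rangle|\,d\nu.$$
Averaging over $u$ shows that $\Psi(\nu)\le c_d\int|x|\,d\nu$.

We build the path recursively, with $m_t=0$ for even $t$. Since the rule is online, $\nu_t$ is determined by the path up to time $t$. For even $t$, let $u$ attain $\Psi(\nu_t)$ and set $m_{t+1}=Ru$. This path depends only on the rule, and not on the realized samples.

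At times $t,t+1,t+2$, the integrals of $\langle x,u\rangle$ are within $\eta$ of $0$, $Rr_{t+1}$ and $0$ respectively. Hence
$$\Psi(\nu_t)-\Psi(\nu_{t+2})\ge\int|\langle x,u\rangle|\,d(\nu_t-\nu_{t+2})\ge2Rr_{t+1}-4\eta\ge2Rr_{t+2}-4\eta.$$
So $F_t=\Psi(\nu_t)+2Rr_t$ satisfies $F_t-F_{t+2}\ge2Rr_t-4\eta$. By (2), $F_t\le c_dr_tV(\log(1/r_t))$. Divide the first inequality by $r_t$, sum over the $N/2$ round trips, and apply Lemma 10 to the even times with $c_dV$ in place of $V$. ∎

### A.2 Random and Selective Removal

**Proof of Proposition 3.** Let $Z=\sum_{x\in K}(x-\mu_1)$, so that $\mathbb E|Z|^2=kd$. At every time, the residual has norm at most $|Z|+k(\Delta+R)\le|Z|+n_2\sqrt{\varepsilon/2}$. Thus (1) can fail only if $|Z|^2>n_2^2\varepsilon/2$. By Markov's inequality, this has probability at most $2kd/(n_2^2\varepsilon)$. Insert the value of $k$ and use $n_2\ge\lambda d/\varepsilon$. ∎

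**Proof of Proposition 4.** Let $\rho=R/(2\sqrt d)$, $\beta=\frac12p_1(|x|\le\rho)$ and $C=\Delta+\sqrt d+1+2R$. By Chebyshev's inequality, with probability $1-O(1/n)$,
$$|S_1\cap\{|x|\le\rho\}|\ge\beta n\qquad\text{and}\qquad\sum_{x\in S_1}(|x|+2R)\le Cn.$$
Fix an integer $M>C/(\beta R)$. The path makes $M+1$ laps through $Re_1,-Re_1,\dots,Re_d,-Re_d$.

Suppose that $|K_N|>\eta n/\rho$. By (1), the mean $\bar x_t$ of $K_t$ is always within $\rho$ of $m_t$. During the first $M$ laps, the convex hull of $K_t$ contains all the means of the last lap. Its support function at a unit vector $u$ is therefore at least $R\max_i|u_i|-\rho\ge\rho$. So the hull contains the ball $\{|x|\le\rho\}$. Since the rule peels, $|K_t|\ge\beta n$ during these laps.

At a step from $Re_1$ to $-Re_1$ in one of these laps,
$$\sum_{x\in K_{t-1}\setminus K_t}(|x|+2R)\ge\Big|\sum_{x\in K_{t-1}\setminus K_t}(x-\bar x_{t-1})\Big|=|K_t|\,|\bar x_t-\bar x_{t-1}|\ge\beta nR.$$
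The $M$ deleted sets are disjoint, so $M\beta R\le C$. This is a contradiction. ∎

### A.3 Staged Removal

For a compact convex set $Q$, write $h_Q(z)=\max_{q\in Q}\langle q,z\rangle$ and $w(Q)=\mathbb Eh_Q(\theta)$. We use the following theorem of Linhart (1977), which is also Theorem 1.4(i) of Böröczky and Hug (2020):

> Every nonempty compact convex set $Q\subset\mathbb R^d$ lies in a ball of radius $w(Q)/c_d$.

If $0\in Q$, the center $o$ of this ball has $|o|\le w(Q)/c_d$. In that case $h_Q$ is nonnegative and $(2w(Q)/c_d)$-Lipschitz.

View a path as a polygonal curve. Call it *$(c,b)$-balanced* if
$$\sum_ih_Q(-z_i)\le w(Q)\,\frac{a+b}{c}\tag{4}$$
for every compact convex $Q\ni0$ and every sub-arc, where $a$ is the length of the sub-arc and the $z_i$ are its edge vectors.

Every path is $(c_d,2R)$-balanced. Indeed, $h_Q(-z)\le|z|\,w(Q)/c_d-\langle o,z\rangle$, and $|\sum_iz_i|\le2R$. Theorem 5 therefore follows from the next lemma.

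**Lemma 11.** *Fix $c,b>0$. Theorem 5 holds for $(c,b)$-balanced paths, with $c$ in place of $c_d$ in both the stage lengths and the length bound.*

*Proof.* We choose $\xi\in(0,1/4)$ small, then $J$ and $B$, then $s_0$ large. Finally we take $L$ large and $\varepsilon$ small.

**Directions.** Choose a list $\theta_1,\dots,\theta_J$ of unit vectors that consists of antipodal pairs, spans $\mathbb R^d$, and satisfies
$$\mathbb Ef(\theta)\le\frac1J\sum_jf(\theta_j)+\frac{\xi c_d}2\qquad\text{for all 1-Lipschitz }f.\tag{5}$$
A large symmetrized uniform sample works, because empirical measures converge in Wasserstein distance. Let $B=\lceil J\log J/\xi^3\rceil$.

**Bins.** For $s_0\le s\le S:=\lfloor L/\xi\rfloor$, put
$$v_s=\sqrt{2\xi s}-\Delta-2,\qquad k_s=J\lceil ne^{-\xi s}/J\rceil,\qquad k_{S+1}=0.$$
We have $ne^{-\xi s}\ge\varepsilon^{-1/2}$ and $v_s\le\sqrt{\log(1/\varepsilon)}$. Bin $(s,j)$ is to hold $q_s=(k_s-k_{s+1})/J$ samples from the unit ball around $v_s\theta_j$.

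Every point of this ball is within $\sqrt{2\xi s}-1$ of $\mu_1$. Its probability is therefore at least a constant times $e^{-\xi s+\sqrt{2\xi s}}$, which exceeds $4e^{-\xi s}$ for large $s_0$. By Chernoff's bound, it contains at least $2ne^{-\xi s}\ge k_s$ samples, except with probability $\exp(-\varepsilon^{-1/2}/2)$.

There are $O(\log(1/\varepsilon))$ balls, so this holds for all of them with probability $1-o(1)$. We can then fill the bins disjointly in decreasing order of $s$, because stages $s$ and later need only $k_s$ samples in total. The rest of the proof is deterministic.

**Schedule.** Stage $S$ is never used. Each stage $s_0\le s<S$ consists of $B$ batches, each covering a path length
$$a_s=(1-\xi)^8c\,\xi v_s/B.$$
On receiving $m_t$, the rule moves its target along the segment from $m_{t-1}$ to $m_t$, pausing at batch boundaries. It runs step 4 at the start and end of each batch and at each $m_t$.

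Step 4 ends with $|Y|\le Jv_s\le\sqrt{2\varepsilon}\,n_2$, which gives (1). The stages cover a total length
$$\sum_{s=s_0}^{S-1}Ba_s=(1-\xi)^8c\,\big(\tfrac13(2L)^{3/2}-O(L)\big),$$
which suffices for small $\xi$ and large $L$. At least $k_S\ge ne^{-L}$ samples survive. It remains to show that step 4 never empties a bin.

Fix a stage and drop the subscript $s$. The estimates below hold at every moment, up to and including a deletion that first empties a bin.

**One batch.** Set
$$G=\frac{ka}{(1-\xi)^3cvJ},\qquad\beta=\frac{\xi^2}{JG}.$$
Let $U_j$ count the deletions from bin $j$ in earlier batches of the stage. Put $W=\sum_je^{\beta U_j}$ and $\pi_j=e^{\beta U_j}/W$. The prices for this batch are $y_j=(1-\xi)J\pi_j+\xi$, and their average is $1$.

Let $Q=\{z:\langle z,\theta_j\rangle\le y_j\text{ for all }j\}$ and $h=h_Q$. By linear programming duality,
$$h(Y)=\min\Big\{\sum_jy_j\zeta_j:\ \zeta\ge0,\ \sum_j\zeta_j\theta_j=Y\Big\}.$$
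Since $h(\theta_j)\le y_j$, inequality (5) gives $w(Q)\le1+\xi w(Q)$. So $w(Q)\le1/(1-\xi)$, and $h$ is $(3/c_d)$-Lipschitz.

We track $h(Y)\ge0$ through the batch.

- *Start.* The bin centers of each stage sum to zero, so $|Y|\le(1+R)k$ at the start of the first batch. Later batches start with $|Y|\le Jv\le k$. In both cases $h(Y)\le3(1+R)k/c_d$.
- *Moves.* Moving the target by $z$ adds $-|K|z$ to $Y$, and raises $h(Y)$ by at most $kh(-z)$. By (4), the total rise is at most $k(a+b)/((1-\xi)c)$.
- *Deletions.* If $|Y|>Jv$, the largest coefficient $\zeta_j$ of a cheapest representation exceeds $v$. Hence $h(Y-v\theta_j)\le h(Y)-vy_j$. The residual after the deletion is within $1+R$ of $Y-v\theta_j$. For large $s_0$ we have $3(1+R)/c_d\le\xi^2v\le\xi vy_j$. So $h(Y)$ falls by at least $(1-\xi)vy_j$.

Let $g_j$ count the deletions from bin $j$ in this batch. Since $a$ is large when $s_0$ is large,
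$$(1-\xi)v\sum_jy_jg_j\le\frac{3(1+R)k}{c_d}+\frac{k(a+b)}{(1-\xi)c}\le\frac{ka}{(1-\xi)^2c}.$$
That is, $\sum_jy_jg_j\le JG$. It follows that $\beta g_j\le\xi$ for every $j$, and that $\sum_j\pi_jg_j\le G/(1-\xi)$.

**One stage.** On $[0,\xi]$ we have $e^x\le1+(1+\xi)x$. Each batch therefore multiplies $W$ by at most $\exp\big(\beta G\frac{1+\xi}{1-\xi}\big)$. Initially $W=J$. The total number of deletions from any bin is thus at most
$$\frac{\log J}\beta+BG\,\frac{1+\xi}{1-\xi}\le BG\Big(\xi+\frac{1+\xi}{1-\xi}\Big)\le\frac{BG}{(1-\xi)^3}=(1-\xi)^2\,\frac{\xi k}J.$$
On the other hand, $1-e^{-\xi}>(1-\xi)\xi$, so $q\ge(1-\xi)\xi k/J$ for small $\varepsilon$. No bin is emptied. ∎

### A.4 Frontier

**Proof of Theorem 2.** Fix $\gamma\in(0,1)$, and apply Theorem 1(b) with $N=2\lfloor\ell/(2R)\rfloor$. On the resulting path,
$$r\le\frac{2\eta}{\gamma R}\qquad\text{or}\qquad(1-\gamma)(\ell-2R)\le c_dH(\log(1/r)).\tag{6}$$
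Since $\eta=\Theta(\sqrt\varepsilon)$ and $H(L)\sim(2L)^{3/2}/3$, letting $\gamma\to0$ gives the lower bound on $\log(1/r^*)$.

For the upper bound, put $L=\frac12\big(3\ell/((1-\gamma)c_d)\big)^{2/3}$. Use Theorem 5 if $L\le\frac12\log(1/\varepsilon)$, and Proposition 3 otherwise. This gives $\log(1/r^*)\le\min\{L,\frac12\log(1/\varepsilon)\}+O(1)$. Again let $\gamma\to0$. ∎

### A.5 High Dimension

**Proof of Theorem 6.** No constant in this proof depends on $d$. Since $c_d\le d^{-1/2}$, we have $c_dH(L)=O(1+L+L^{3/2}/\sqrt d)$. The lower bound follows from (6) with $\gamma=1/2$.

For the upper bound we give a second staged rule, which uses $\mu_1$. Let $D=\Delta+R$ and $\rho=\Phi(-D)$, where $\Phi$ is the standard normal distribution function. Set
$$\sigma_s^2=1+\frac sd,\qquad a_s=\frac{\rho^2\sigma_s}{512},\qquad\omega=\min\Big\{\frac{e^{-1/\rho}}2,\ \frac{\rho^2}{2048D}\Big\}.$$
Stage $s\ge1$ covers a path length $a_s$. We have $\sum_{s\le S}a_s=\Omega(S+S^{3/2}/\sqrt d)$, so $S=O(\min\{\ell,d^{1/3}\ell^{2/3}\})$ stages cover the path.

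If $\omega^{S+1}<\sqrt\varepsilon$, Proposition 3 already gives the claimed bound. Otherwise $S=O(\log(1/\varepsilon))$, and it suffices to keep $n\omega^{S+1}/2$ samples with probability at least $1/2$.

**Groups.** Let $q_s$ be the density of $\mathcal N(\mu_1,\sigma_s^2I_d)$, set to zero where $|x-\mu_1|^2>2\sigma_s^2d/\rho$. By Markov's inequality, $\int q_s\ge1-\rho/2$. On its support,
$$q_s(x)/p_1(x)\le\exp\big(\tfrac12(1-\sigma_s^{-2})|x-\mu_1|^2\big)\le e^{s/\rho}.$$
Independently assign each sample $x$ to group $s\in\{1,\dots,S+1\}$ with probability $\omega^sq_s(x)/p_1(x)\le2^{-s}$. Delete the unassigned samples. Group $S+1$ is never touched, and by Chebyshev's inequality it has at least $n\omega^{S+1}/2$ members with probability $1-O(\sqrt\varepsilon)$.

**Start of stage $s$.** Write $M=n\omega^s$ and $\sigma=\sigma_s$. Let $m$ be the current target, which is deterministic. Delete what remains of earlier groups. Keep each member $x$ of group $s$ independently with probability $f(x)/q_s(x)$, where
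$$f(x)=\min\{q_s(x),\,q_s(2m-x)\}.$$

The function $f$ is symmetric about $m$. Without truncation its mass would be $2\Phi(-|m-\mu_1|/\sigma)\ge2\rho$, so $\int f\ge\rho$. Any slab of width $\rho\sigma$ has $f$-mass at most $\rho/\sqrt{2\pi}\le\rho/2$. By symmetry, every half-space
$$E_u=\{x:\langle x-m,u\rangle\ge\rho\sigma/2\},\qquad|u|=1,$$
has $f$-mass at least $\rho/4$.

The kept set is now an independent thinning of $S_1$, with intensity $Mf+\sum_{s<s'\le S+1}n\omega^{s'}q_{s'}$. Except with probability $O(\sqrt{d/M})$, the following hold:

1. At most $3M$ samples are kept.
2. The residual satisfies $|Y|\le Ma_s$.
3. Every $E_u$ contains at least $\rho M/8$ kept members of group $s$.

Claims 1 and 2 follow from Chebyshev's inequality. The expected count is at most $2M$, while $|\mathbb EY|\le2\omega DM\le Ma_s/2$ and $\mathbb E|Y-\mathbb EY|^2=O(M\sigma^2d)$.

For claim 3 we use the VC bound (Vershynin, 2018, Section 8.3). For $k$ i.i.d. points in $\mathbb R^d$, the largest deviation of a half-space count from its mean has expectation $O(\sqrt{dk})$. Apply this conditionally on the size of the thinned group, whose mean and variance are at most $M$. Markov's inequality then gives claim 3.

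Since $M\ge d/\sqrt\varepsilon$, the claims hold in all stages except with probability $O(\varepsilon^{1/4}\log(1/\varepsilon))$.

**Repairs.** During the stage, the target $m'$ stays within $a_s\le\rho\sigma/4$ of $m$. Members of group $s$ satisfy $|x-m'|^2\le C_1\sigma^2d$ for a constant $C_1$. Put $T=4C_1\sigma d/\rho$.

At the start of the stage and after each move, repeat the following while $|Y|>T$: set $u=Y/|Y|$ and delete a member $x$ of group $s$ in $E_u$. The new residual satisfies
$$|Y-(x-m')|\le|Y|-\langle x-m',u\rangle+\frac{|x-m'|^2}{2|Y|}\le|Y|-\frac{\rho\sigma}8 .$$
The moves raise $|Y|$ by at most $3Ma_s$ in total. The stage therefore makes at most $32Ma_s/(\rho\sigma)=\rho M/16$ such deletions. By claim 3, a suitable sample is always available.

Finally, $T=O(d\sqrt{\log(1/\varepsilon)})\le\sqrt{2\varepsilon}\,n_2$ for small $\varepsilon$, so (1) holds. ∎

### A.6 Random Drift

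**Proof of Theorem 7.** Write $z_t=m_t-m_{t-1}$, so that $\sum_t\mathbb E|z_t|^2=2\tau$. By Doob's inequality, the walk stays within radius $R=\sqrt{8\tau/\gamma}$ with probability at least $1-\gamma/4$. Its length has variance at most $2\tau$, and so is $(1+o(1))\bar\ell$ in probability.

*Part (a).* Let $N'=\lceil\log^4(1/\varepsilon)\rceil$, and first suppose $N\le2N'$. Condition on a path with the two properties above. Let $\ell$ be its length and $r$ the conditional savings. By Theorem 1(a), either $r\le4N'\eta$ or $H(\log(1/r))\ge\ell-1$. In both cases $\log(1/r)\ge(1-o(1))L^*$.

If $N>2N'$, apply the same argument to the times $0,j,\dots,N'j$, where $j=\lfloor N/N'\rfloor$. This subsampled walk has length $\Omega(\log^2(1/\varepsilon))$ with probability $1-o(1)$. Both alternatives then give $\log(1/r)\ge(\frac12-o(1))\log(1/\varepsilon)$.

Since $L^*\to\infty$, Markov's inequality proves (a).

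*Part (b).* Fix $\xi\in(0,1)$. Consider the functions $h_Q/w(Q)$ on the sphere, for compact convex $Q\ni0$ with $Q\ne\{0\}$. They have mean $1$, take values in $[0,2/c_d]$, and are $(2/c_d)$-Lipschitz. By the Arzelà–Ascoli theorem, this class contains a finite $\xi$-net in the supremum norm.

For $f$ in the net, the sums
$$\sum_{i\le t}|z_i|\big(f(-z_i/|z_i|)-1\big)$$
form a martingale with variance at most $8\tau/c_d^2$. By Kolmogorov's inequality, there is a constant $b$, independent of $N$, such that all these martingales stay in $[-b/2,b/2]$ with probability at least $1-\gamma/4$. Their linear interpolations then do too.

On this event, every sub-arc of length $a$ and every $Q$ satisfy $\sum_ih_Q(-z_i)\le w(Q)((1+\xi)a+b)$. So the walk is $(1-\xi,b)$-balanced.

Put $L=\frac12\big(3(1+\xi)\bar\ell/(1-\xi)^2\big)^{2/3}$. If $L\le\frac12\log(1/\varepsilon)$, apply Lemma 11 with $c=1-\xi$ and with $\xi$ in place of $\gamma$. Otherwise apply Proposition 3. Taking $\xi$ small proves (b). ∎

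### A.7 Other Families and Reversible Deletion

**Proof of Proposition 8.** Replace each sample by its sufficient statistic, translated so that $m_0=0$. Let $R$ be the distance between the two targets. The fitted mean parameter is the average of the edited data.

The divergence $\mathrm{KL}(p_2^t\|\cdot)$ is convex in the natural parameter, with positive definite Hessian at its minimum. The map from natural to mean parameters is smooth. For small $\varepsilon$, preservation therefore implies (1) with $C\sqrt\varepsilon$ in place of $\sqrt{2\varepsilon}$. Larger $\varepsilon$ is covered by increasing the constant in the statement.

The natural parameter space is open, so $\mathbb Ee^{a|X|}<\infty$ for some $a>0$. Jensen's inequality then gives (2) with right side $Ce^{-s}(1+s)$. The proof of Theorem 1(a), with $V(s)=C'(1+s)$, yields
$$N\big(R-O(\sqrt\varepsilon)/r\big)\le O\big((1+\log(1/r))^2\big).$$
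So either $r=O(\sqrt\varepsilon)$ or $1+\log(1/r)=\Omega(\sqrt N)$. ∎

**Proof of Proposition 9.** Assume $r>8\eta/R$. Define $\nu_t\le p_1$ and $r_t$ as in Appendix A.1. Let $a_t$ and $b_t$ be the expected fractions deleted and restored at time $t$, and let $u_t=\max\{r_{t-1},r_t\}$. Counting samples gives
$$r_{t-1}\ge r+\sum_{i\ge t}a_i,\qquad r_t\ge r+\sum_{i\le t}b_i.\tag{7}$$

Identity (3) still holds, as does its version with $t-1$ and $t$ exchanged. Hence
$$Ru_t\le2\eta+\int(|x|+R)\,d|\nu_t-\nu_{t-1}|.$$
The measure $|\nu_t-\nu_{t-1}|$ is dominated by $p_1$ and has mass at most $a_t+b_t$.

Let $v(u)=\Delta+\sqrt d+\sqrt{2\log_+(4/(Ru))}$. Gaussian concentration gives $\mathbb E(|X|-v(u))_+\le Ru/2$. The integral above is therefore at most $(v(u_t)+R)(a_t+b_t)+Ru_t/2$. Since $2\eta\le Ru_t/4$, we obtain
$$R/4\le(a_t+b_t)\,g(u_t),\qquad g(u):=(v(u)+R)/u.$$

The function $g$ is decreasing. By (7), each of $\sum_{t\ge1}a_tg(u_t)$ and $\sum_{t\ge1}b_tg(u_t)$ is at most $\int_r^1g$. Thus
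$$\ell\le8\int_r^1g(u)\,du=O\big((1+\log(1/r))^{3/2}\big),$$
which is the claim. ∎
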